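# The Price of Convexity in Constrained Linear Bandits: With Many Constraints, Learning Is as Hard as Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear bandits in dimension $d$ with $m$ unknown constraints and safety margin $\tau$ can be learned safely with regret $\tilde O(d\sqrt T/\tau)$, by solving a non-convex optimism problem in every round. Known convex replacements lose a factor $\sqrt d$. We determine how much of this loss is necessary when decision sets may depend on the past. With polynomially many calls to an exact convex solver, the optimal regret is $\tilde\Theta(d^{5/4}m^{1/4}\sqrt T/\tau)$ for all $m<d$. Constraints are thus almost free statistically but costly computationally, and for $m$ proportional to $d$ the $\ell_1$ relaxation is optimal. The lower bound follows from a general reduction. With $\Theta(d)$ constraints, any safe learner that loses a factor $\kappa$ in regret yields an $O(\kappa)$-approximation for norm maximization, and conversely up to logarithms. Consequently, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time safe learner attains regret $\tilde O(d\sqrt T/\tau)$, even on unions of explicit polytopes.

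## I. Introduction

A system that learns while acting on people or physical equipment must respect limits that are often unknown at the outset. It must also compute each decision in reasonable time. The linear bandit with unknown linear constraints is a basic model in which both requirements can be studied.

In a linear bandit, the mean reward is an unknown linear function of the action. Optimistic algorithms have regret $\tilde O(d\sqrt T)$ [2], [3], but they maximize a convex function over the decision set, which can be NP-hard [2]. Thompson sampling [4] and $\ell_1$ confidence sets [2] avoid this step and have regret $\tilde O(d^{3/2}\sqrt T)$. The same division appears under stage-wise safety constraints, introduced in [5]. Optimistic-pessimistic algorithms achieve $\tilde O(d\sqrt T/\tau)$ [6], [7], while safe sampling methods have the exponent $3/2$ [8], [9]. Afsharrad, Moradipari and Lall [1] asked for a pipeline that needs only a convex solver. They gave one for changing decision sets that are unions of convex sets, with regret $\tilde O(d^{3/2}\sqrt T/\tau)$. Gopalan [10] recently removed the extra $\sqrt d$ for a fixed decision set without constraints.

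The hardness result in [2] concerns one subroutine, so it leaves open whether a different algorithm could avoid the loss. We answer this question for adaptively chosen decision sets, a setting in which the guarantees of [1], [6] hold.

1. With polynomially many convex programs, the optimal regret is $\tilde\Theta(d^{5/4}m^{1/4}\sqrt T/\tau)$. This improves on [1] when $m\ll d$ and shows that its rate is optimal when $m=\Theta(d)$.
2. For $m=\Theta(d)$, safe learning and approximate norm maximization reduce to each other. The regret factor equals the approximation ratio up to logarithms.
3. The learning problem itself is hard under a worst-case complexity assumption, although planning with known parameters is easy.

The closest earlier technique is due to Jin [11], who found the statistical price of adaptive finite menus without constraints. Our lower bound shares three devices with his: blocks, an action correlated with the posterior error and hidden among decoys, and a reference experiment. We use them to embed an arbitrary computational problem, and we spread the leaked information over the constraints. The algorithms in [11] take exponential time. Kosoy and Pathak [12] separate learning from planning in the different model of robust bandits.

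Our algorithm uses inverse-gap weighting with spanners [13], scaling toward the safe action [9], [14], and Gaussian widths [15]. It adds an estimator that checks past decision sets against later observations.

Section II collects known results, and Section III states the model. Sections IV-A and IV-B prove the reduction and the lower bounds. Sections IV-C and IV-D prove the converse and the matching upper bound. The paper contains no experiments.

## II. Preliminaries

**Notation.** We write $\|x\|_M^2=x^\top Mx$, and $\mathbb B$ for the Euclidean unit ball. For a bounded set $A$, let $\operatorname{rad}(A)=\sup_{v\in A}\|v\|$ and $\omega(A)=\mathbb E\sup_{v\in A}g^\top v$, where $g$ is standard Gaussian. If $A=-A$, then $\operatorname{rad}(A)\le\sqrt{\pi/2}\,\omega(A)$. The letters $c,C$ denote positive absolute constants that may change between statements, and $\tilde O$ hides polylogarithmic factors.

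**Gaussian facts.** A $\lambda$-Lipschitz function of $g$ has variance at most $\lambda^2$. In $\mathbb R^n$, $\mathbb P(\|g\|>2\sqrt n)\le e^{-n/2}$. The squared operator norm of an $n\times n$ standard Gaussian matrix has mean at most $5n$.

**Lemma 1** (Ridge regression [3]). *Let $y_t=\mu^\top x_t+\zeta_t$, where $\|\mu\|\le1$, $\|x_t\|\le L$, and $\mathbb E[e^{\lambda\zeta_t}\mid\text{past},x_t]\le e^{\lambda^2}$ for all $\lambda$. Let $V_t=I+\sum_{s<t}x_sx_s^\top$. With probability at least $1-\delta$, for all $t\le T+1$, the $V_t$-distance from the ridge estimate to $\mu$ is at most $1+\sqrt{2d\log(1+TL^2)+4\log(1/\delta)}$. Also,*
$$\sum_{t\le T}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2\log\det V_{T+1}\le 2d\log(1+TL^2).$$

**Lemma 2** (Barycentric spanners [16]). *For compact $P\subset\mathbb R^d$, $\operatorname{poly}(d)$ linear optimizations find at most $d$ points of $P$ such that every point of $P$ is a linear combination of them with coefficients in $[-2,2]$.*

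**Lemma 3** (Talagrand's comparison [17, §8.6]). *Suppose $\mathbb P(|v^\top Y|\ge x)\le2e^{-x^2/16}$ for all unit $v$ and $x\ge0$. If $A=-A$ is bounded, then $\sup_{v\in A}v^\top Y\le C\omega(A)\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$.*

A label cover instance is a bipartite graph with a map $\phi_e$ from left labels to right labels on each edge $e$. Its value is the largest fraction of edges whose maps are satisfied by one labeling.

**Lemma 4** (Label cover [18]). *For every $a>0$, it is NP-hard to distinguish instances of size $\ell$ and value $1$ from those of value at most $(\log\ell)^{-a}$.*

**Lemma 5** (Weighted decoding [19]). *Given nonnegative integer weights $W$ on $\mathbb F_p^2$ and $\ell<p$, all polynomials $f$ of degree at most $\ell$ with $\sum_xW(x,f(x))>\sqrt\ell\,\|W\|_2$ can be listed in time polynomial in $p$ and $\|W\|_1$.*

## III. Problem Formulation

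**Initial setup.** The unknowns are a reward vector $\mu_0\in\mathbb R^d$ and cost vectors $\mu_1,\dots,\mu_m\in\mathbb R^d$. In round $t$ the environment reveals a compact set $\mathcal D_t$. As in [11], this set may depend on the parameters, on past actions and observations, and on private randomness. The learner chooses a distribution $\pi_t$ on $\mathcal D_t$, plays $x_t\sim\pi_t$, and observes $y_{t,i}=\mu_i^\top x_t+\zeta_{t,i}$ for $i=0,\dots,m$.

**Objective.** Fix $\tau\in(0,1]$. A policy $\pi$ is *safe* if $\mathbb E_{x\sim\pi}\,\mu_i^\top x\le\tau$ for all $i\in[m]$. With $\pi_t^*$ the best safe policy on $\mathcal D_t$, the regret is
$$\mathcal R_T=\sum_{t=1}^T\big(\mathbb E_{\pi_t^*}\mu_0^\top x-\mathbb E_{\pi_t}\mu_0^\top x\big).$$
A learner has *guarantee* $\mathcal R$ if, on every instance, with probability at least $1/2$, all its policies are safe and $\mathcal R_T\le\mathcal R$.

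**Assumptions.** We use the assumptions of [1] in normalized form.

1. We have $1\le m<d$, and the cost vectors are linearly independent.
2. Each $\zeta_{t,i}$ is $1$-sub-Gaussian given the past and $x_t$.
3. For all $i$ and $x\in\mathcal D_t$, we have $\|\mu_i\|\le1$, $\|x\|\le L$ and $\mu_i^\top x\in[0,1]$, where $L\ge2$ is known.
4. A known action $x_0$ lies in every $\mathcal D_t$ and has zero cost.

**Computation.** A *query* specifies a round $s\le t$ and a closed convex function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The solver returns an exact minimizer of $f$ over $\operatorname{conv}\mathcal D_s$, written as a convex combination of points of $\mathcal D_s$. Ties are broken by the environment. Past sets remain available. The $\ell_1$ method of [1] makes $2d$ queries per round.

Our query lower bound permits unlimited other computation. Corollaries 1 and 2 instead give the learner full descriptions of the sets and bound its running time.

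## IV. Main Results

**Theorem 1** (Optimal regret of convex methods).

*(i) There is a learner that solves polynomially many convex programs and, with probability at least $1-\delta$, is always safe and has regret $\tilde O(d^{5/4}m^{1/4}\sqrt T/\tau)$.*

*(ii) Let $d\ge C$, $\tau\le1/4$, $T\ge Cd^3/\tau^2$ and $d\le Q\le e^{c\sqrt{md}}$. Every guarantee $\mathcal R$ of a learner that makes at most $Q$ queries satisfies*
$$\mathcal R\ge\frac{c\,d^{5/4}m^{1/4}\sqrt T}{\tau\sqrt{\log Q}}.$$

### A. From learning to norm maximization

Let $k=\min\{m,\lfloor d/4\rfloor\}$ and $n=d-1-k$. Write actions as $(a,s,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^n$. A compact convex set $K\subset\mathbb R^n$ is *normalized* if $1/2\le\operatorname{rad}(K)\le1$. For $i\in[k]$ and orthogonal matrices $U=(U_1,\dots,U_n)$, define
$$\mathcal D(K,i,U)=\{0\}\cup\bigcup_{j=1}^n\{(1,e_i,v):v\in U_jK\}.\tag{1}$$
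The description or solver for this set depends only on $(K,i,U)$. Given $\kappa$, an action is *long* if $\|v\|>1/\kappa$.

A *trial* consists of a state of the learner after some rounds, an index $i$, matrices $U$, and parameter values. To run it on $K$, resume the learner, offer $\mathcal D(K,i,U)$ in every remaining round, and generate observations from those parameters with standard Gaussian noise. The trial *succeeds* if a long action is played. A trial is fixed before $K$ is chosen, so it is an algorithm for finding a long vector in $K$.

**Theorem 2** (Learning implies norm maximization). *Let $d\ge C$, $\tau\le1/4$, $\kappa\ge C(d/m)^{1/4}$ and $T\ge C\kappa^2d^2/\tau^2$. Let $\mathcal P$ be any distribution on normalized sets. Suppose that a learner has guarantee*
$$c\,(m/d)^{1/4}\,\kappa\, d\sqrt T/\tau$$
*on instances whose decision sets are $\{0\}$ or of the form (1), with $K$ in the support of $\mathcal P$. Then some trial succeeds with probability at least $1/20$ for $K\sim\mathcal P$.*

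The environment will rotate a long vector of $K$ so that it is correlated with the posterior error of one constraint. The learner may discover that vector later and learn from it. Cycling through the constraints limits what it learns about each one.

*Proof.* Suppose that every trial succeeds with probability below $1/20$. Set
$$r=\frac1\kappa,\quad q=\Big\lceil\sqrt{n/k}\Big\rceil,\quad N=kq,\quad\alpha^2=10^{-3}\sqrt{k/n},\quad\sigma^2=\frac n{Tr^2},\quad H=2\sigma\sqrt n.$$
For large $C$, the hypotheses give
$$\sqrt{kn}\le N\le2n\le Tr^2,\qquad H\le\tau,\qquad r\le10^{-4}\alpha.$$

*Step 1: the environment.* Draw independent $\nu_1,\dots,\nu_m\sim\mathcal N(0,\sigma^2I_n)$. Put
$$\mu_0=(1,0,0),\qquad\mu_i=(\tau,\,2\tau e_i,\,\nu_i),\qquad x_0=0,$$
with $e_i=0$ for $i>k$. All noise is independent standard Gaussian. With probability at least $1-me^{-n/2}\ge0.9$, every $\|\nu_i\|\le H$. On this event all costs lie in $[0,4\tau]$, and Assumptions 1–4 hold almost surely.

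Use $N$ blocks of $\lfloor T/N\rfloor$ rounds, and assign each $i\in[k]$ to $q$ blocks. At the start of a block, let $\mathcal H$ contain the past interaction, the learner's past coins, and the variables $K,j^*,g_j,U_j$ of earlier blocks, defined next. We maintain that the $\nu_i$ are independent Gaussians given $\mathcal H$.

Let $\mathcal N(\bar\nu,\Lambda)$ be the conditional law of $\nu_i$ for the block's index $i$, and put $\xi=\Lambda^{-1/2}(\nu_i-\bar\nu)$. The environment proceeds as follows.

- It draws $K\sim\mathcal P$ and takes a longest point $u\in K$.
- It draws $j^*$ uniformly from $[n]$ and a standard Gaussian vector $z$. It sets $g_{j^*}=-\alpha\xi+\sqrt{1-\alpha^2}\,z$. The other $g_j$, $j\in[n]$, are fresh standard Gaussian vectors.
- It draws each $U_j$ uniformly among orthogonal matrices that send $u/\|u\|$ to $g_j/\|g_j\|$.
- It offers $\mathcal D(K,i,U)$ until the block ends or a long action has been played.

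In all other rounds it offers $\{0\}$.

The likelihood depends on $\nu_i$ only through linear Gaussian observations, so the posterior remains a product of Gaussians. Playing $(a_t,s_t,v_t)$ adds $v_tv_t^\top$ to the precision matrix of $\nu_i$. Revealing $g_{j^*}$ in a block assigned to $i$ multiplies that matrix by $(1-\alpha^2)^{-1}$. We have $(1-\alpha^2)^{-q}\le2$, and at most $N$ actions are long. Hence, in every block,
$$\Lambda\preceq\sigma^2I,\qquad\operatorname{tr}\Lambda^{-1}\le2(n/\sigma^2+Tr^2+N)\le6n/\sigma^2.\tag{2}$$

*Step 2: long actions are rare.* Let $w=\sqrt{1-\alpha^2}\,\xi+\alpha z$. Given $\mathcal H$, the vectors $w,g_1,\dots,g_n$ are independent standard Gaussians, independent of $(K,j^*)$. Moreover,
$$\nu_i=\nu'-\alpha\Lambda^{1/2}g_{j^*},\qquad\nu'=\bar\nu+\sqrt{1-\alpha^2}\,\Lambda^{1/2}w.\tag{3}$$

Consider a simulated block in which observations use $\nu'$ in place of $\nu_i$. The $U_j$ are independent Haar matrices whatever $K$ is. So $\mathcal H$, $U$ and the simulated parameters are jointly independent of $K$. The simulation is therefore a mixture of initial segments of trials, and it produces a long action with probability at most $1/20$.

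Stop both blocks at the first long action, before its observation. Condition on $\mathcal H$, $K$, $U$, the $g_j$ and the simulated parameters. The simulated transcript is then independent of $j^*$. For $\|v\|\le r$, averaging over $j^*$ gives
$$\frac1n\sum_j\big(\alpha\, v^\top\Lambda^{1/2}g_j\big)^2\le\frac{\alpha^2\sigma^2r^2}{n}\big\|[g_1\cdots g_n]\big\|_{\rm op}^2.$$
By the chain rule for relative entropy,
$$\mathrm{KL}(\text{simulated}\,\|\,\text{real})\le\frac12\cdot\frac TN\cdot5\alpha^2\sigma^2r^2=\frac{5\alpha^2n}{2N}\le0.0025.$$
By Pinsker's inequality, the real block contains a long action with probability at most $0.09$.

*Step 3: the hidden action is cheap.* Let $\hat g=g_{j^*}/\|g_{j^*}\|$ and $G=-\nu_i^\top\hat g$. By (3),
$$G=\alpha\varphi(g_{j^*})-\nu'^\top\hat g,\qquad\varphi(g)=g^\top\Lambda^{1/2}g/\|g\|.$$
Jensen's inequality and (2) give $\operatorname{tr}\Lambda^{1/2}\ge n\sigma/\sqrt6$. Therefore
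$$\mathbb E[\varphi(g_{j^*})\mid\mathcal H]=\mathbb E\|g\|\cdot\operatorname{tr}\Lambda^{1/2}/n\ge\sigma\sqrt n/3.$$
The function $\varphi$ is $3\sigma$-Lipschitz, and $\mathbb E(\nu'^\top\hat g)^2=\mathbb E\|\nu'\|^2/n\le\sigma^2$. Chebyshev's inequality shows that
$$G\ge\alpha\sigma\sqrt n/4=\alpha H/8\tag{4}$$
except with probability $O(1/(\alpha^2n))$. This is at most $0.01$ for large $d$.

*Step 4: the regret.* Call a block *good* if (4) holds and it contains no long action. By Markov's inequality, at least half of the blocks are good with probability at least $0.8$.

Let $\lambda_t$ be the mass that $\pi_t$ puts on long actions. Since $\mathbb E\sum_t\lambda_t\le N$, we have $\sum_t\lambda_t\le10N$ with probability at least $0.9$. So with positive probability these two events hold, every $\|\nu_i\|\le H$, and the learner is safe and meets its guarantee. Fix such an outcome.

In a good block, the action $(1,e_i,U_{j^*}u)$ has $i$th cost at most $3\tau-G/2$ and other costs at most $2\tau$. It is safe to play it with probability $\tau/(3\tau-G/2)\le1/2$ and to play $0$ otherwise. The optimal reward is thus at least $1/3+G/(18\tau)$.

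The learner's $i$th constraint reads $3\tau\,\mathbb E_{\pi_t}a+\nu_i^\top\mathbb E_{\pi_t}v\le\tau$. Its reward is therefore at most $1/3+H(r+\lambda_t)/(3\tau)$.

Good blocks cover at least $T/4$ rounds, and safe rounds have nonnegative regret. Hence
$$\mathcal R_T\ge\frac H\tau\Big(\frac{\alpha T}{576}-\frac{rT+10N}3\Big)\ge\frac{HT}{\tau}\Big(\frac\alpha{576}-4r\Big)\ge\frac{\alpha\kappa n\sqrt T}{500\,\tau}.\tag{5}$$
Since $n\ge d/2$ and $k\ge m/5$, this contradicts the guarantee when $c$ is small. ∎

### B. Lower bounds for convex solvers and polynomial time

We first apply Theorem 2 to a ball with a hidden spike. This is the standard type of obstruction to approximating the radius from an oracle [20].

*Proof of Theorem 1(ii).* Let $r^2=2\log(40nQ)/n$ and $\kappa=1/r$. The numerical hypotheses of Theorem 2 hold. Take $K=\operatorname{conv}(r\mathbb B\cup\{u\})$, with $u$ uniform on $\{\pm n^{-1/2}\}^n$.

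Fix an answer to every query for the spike-free set $\mathcal D^0=\mathcal D(r\mathbb B,i,U)$. The solver for $\mathcal D(K,i,U)$ returns that answer whenever it is correct.

Consider a query $f$ with minimum $f^0$ over $\operatorname{conv}\mathcal D^0$. The set
$$W=\{v:\ f(p\,(1,e_i,v))<f^0\text{ for some }p\in(0,1]\}$$
is a perspective image of a convex set, so it is convex. It is disjoint from $r\mathbb B$. Hence some unit vector $b$ satisfies $b^\top v\ge r$ on $W$.

Suppose $b^\top U_ju<r$ for all $j$. Then the only point of $\operatorname{conv}\bigcup_jU_jK$ with $b^\top v\ge r$ is $rb$, which is not in $W$. So the spike-free answer is correct. By Hoeffding's inequality, this condition fails with probability at most $ne^{-nr^2/2}$.

Now fix a trial and its randomness, and run it on $r\mathbb B$. This run does not depend on $u$ and plays no long action. The run on $K$ is identical except with probability $Qne^{-nr^2/2}=1/40$. No trial therefore succeeds with probability $1/20$, and Theorem 2 gives the bound. ∎

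Because Theorem 2 holds for every distribution, it also gives a worst-case reduction.

**Corollary 1.** *Let $d\ge C$, $m\ge d/4$, $\tau=1/4$ and $\kappa_0\ge1$. Let $\mathcal K$ be a family of normalized sets with $\ell$-bit descriptions and polynomial-time linear optimization. Suppose that a learner, implemented by a randomized circuit of size $M$, has guarantee $\kappa_0d\sqrt T$ at horizon $T=\lceil C\kappa_0^2d^2\rceil$. The guarantee is needed only for $\{0\}$ and the sets (1), with $K\in\mathcal K$ and invertible rational contractions $U_j$. Then a circuit of size $\operatorname{poly}(M,\ell,T)$ finds a point of norm at least $c/\kappa_0$ in every $K\in\mathcal K$.*

*Proof.* Apply the proof of Theorem 2 with $\kappa$ a large constant multiple of $\kappa_0$, making two changes for finite precision.

First, round each $U_j$ to an invertible rational contraction within operator distance $r$. This raises the cost of the hidden action by at most $Hr$, which is absorbed by the term $4r$ in (5).

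Second, in the simulated block, truncate the Gaussian parameters and noise to polynomially many bits. The learner reads finitely many digits of each observation. Since the noise density is bounded, truncation changes any of those digits with total probability at most $1/40$.

From a long action with $v\in U_jK$, we obtain a point of $K$ of norm at least $\|v\|$ by maximizing $v^\top U_j\,x$ over $x\in K$. We try every $j$. After fixing all randomness by averaging, we have, for each distribution on $\mathcal K$, a polynomial-size circuit that succeeds with probability at least $1/40$.

Apply this repeatedly to the uniform distribution on the sets not yet solved. After $O(\ell)$ repetitions none remain. Run all these circuits and return the longest point found. ∎

The next two encodings follow ideas of Bellare and Rogaway [21] and of Kumar and Sivakumar [22], respectively.

**Corollary 2.** *Let $m\ge d/4$ and $\tau=1/4$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time learner has guarantee*

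*(a) $d\sqrt T\operatorname{polylog}(dT)$ on unions of at most $d$ polytopes given by linear inequalities; or*

*(b) $d^{5/4-\varepsilon}\sqrt T$, for fixed $\varepsilon\in(0,1/4)$, on unions of at most $d$ convex sets given by polynomial-time linear optimization programs.*

*Proof.* In each case we map yes-instances to normalized sets and no-instances to sets of radius $o(1/\kappa_0)$, padding with zero coordinates as needed. The circuit of Corollary 1 returns only points of its input set, so it decides the problem.

(a) Given a label cover instance with edge set $E$, take a distribution $p_e$ on left labels for each edge. Require $p_e=p_{e'}$ for edges with the same left endpoint. Require $\phi_e(p_e)=\phi_{e'}(p_{e'})$ for edges with the same right endpoint. Scale this polytope by $1/\lceil\sqrt{|E|}\rceil$. It is normalized if the instance has value $1$.

Given any point of the polytope, assign each left vertex its heaviest label, and sample each right label from its common distribution. Edge $e$ is satisfied with probability at least $\|p_e\|_\infty\ge\|p_e\|^2$. So the squared radius is at most the value. Apply Lemma 4 with $a$ large.

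(b) Given a formula in $\ell$ variables, choose a prime $p\in[\ell^{1/\varepsilon},3\ell^{1/\varepsilon}]$. View an assignment $w$ as the coefficients of a polynomial over $\mathbb F_p$. Let $u_w\in\mathbb R^{p^2}$ be $p^{-1/2}$ times the indicator of its graph. Put $\rho=2\sqrt{\ell/p}$ and
$$K=\operatorname{conv}\big(\rho\mathbb B\cup\{u_w:w\text{ satisfies the formula}\}\big).$$

To maximize a unit linear functional $b$ over $K$, to any prescribed precision, it suffices to list all $w$ with $b^\top u_w>\rho$. Take the weights $W=\lfloor p\max(b,0)\rfloor$, so that $\|W\|_2\le p$. Each such $w$ has weighted agreement above $p(\rho\sqrt p-1)\ge p\sqrt\ell$. Lemma 5 therefore lists them in polynomial time.

The radius is $1$ for satisfiable formulas and $\rho$ otherwise. With $d=2p^2$, we have $\rho=o(d^{-1/4+\varepsilon})$. ∎

### C. From norm maximization to learning

We now build a safe policy from estimates of the parameters. We may assume that $\mathcal D_t$ is convex. To play a point of the convex hull, sample from its convex decomposition and count the sampling error as noise. The total noise then satisfies the condition of Lemma 1. We may also take $T$ to be a power of two.

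For each $i$, maintain decreasing closed convex sets $\mathcal C_{t,i}$. Start from $\mathbb R^d$ for $i=0$ and from $\{\vartheta:\vartheta^\top x_0=0\}$ for $i\ge1$. Define
$$\hat\mu_{t,i}=\arg\min_{\vartheta\in\mathcal C_{t,i}}\ \|\vartheta\|^2+\sum_{s<t}(y_{s,i}-\vartheta^\top x_s)^2.\tag{6}$$
This is the $V_t$-projection of the ridge estimate. Let $\beta=\tilde O(\sqrt d)$ be the radius in Lemma 1 at level $\delta/(m+1)$. Outside an event of probability $\delta$,
$$\|\hat\mu_{t,i}-\mu_i\|_{V_t}\le\beta\quad\text{whenever }\mu_i\in\mathcal C_{t,i}.\tag{7}$$

The policy has parameters $\eta\ge1$ and $\epsilon\ge T^{-1/2}$. Set
$$h=\frac{\tau}{12\beta\sqrt\eta},\qquad J=\lceil\log_2(3\beta L\sqrt T)\rceil.$$
Let $P_t$ be the set of points in $\mathcal D_t$ whose estimated costs are all at most $\tau$. Let $\hat v_t=\max_{z\in P_t}\hat\mu_{t,0}^\top z$. Define the *slices*
$$P_{t,j}=\{z\in P_t:\hat\mu_{t,0}^\top z\ge\hat v_t-2^j\epsilon\},\qquad j=0,\dots,J.$$

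**Algorithm 1** (Safe sampling from slices). In round $t$:

1. Update the sets $\mathcal C_{t,i}$ and compute (6).
2. Choose a finitely supported distribution $\rho_{t,j}$ on each slice. Set $p_t=2^{-J-1}\rho_{t,0}+\sum_{j=0}^J2^{-j-1}\rho_{t,j}$.
3. Check whether, for some $z$ in the support of $p_t$, the segment from $x_0$ to $(x_0+z)/2$ contains a point of $V_t^{-1}$-norm at least $h$. If so, play the first such point on that segment. This is a *warm-up* round.
4. Otherwise the round is *regular*. Set $w_t=\beta\,\mathbb E_{p_t}\|z\|_{V_t^{-1}}$. Sample from $p_t$ with probability $\tau/(\tau+w_t)$, and otherwise play $x_0$.

In a regular round, every possible action has $V_t^{-1}$-norm at most $3h$. Hence $w_t\le\tau$, and $\pi_t$ gives weight at least $2^{-j-2}$ to $\rho_{t,j}$. For such rounds define
$$S_t=\mathbb E_{\pi_t}xx^\top,\qquad\psi_t^2=\operatorname{tr}(V_t^{-1}S_t),$$
$$\mathcal U_t=\bigcup_j\pm2^{-j/2}P_{t,j},\qquad E_t=\max_{0\le i\le m}\ \sup_{u\in\mathcal U_t}(\hat\mu_{t,i}-\mu_i)^\top u.$$
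In all other rounds set $S_t=0$ and $\psi_t=E_t=0$.

**Proposition 1.** *Outside an event of probability $2\delta$, the following holds. We have $\sum_t\psi_t^2=\tilde O(d)$. If $\mu_i\in\mathcal C_{t,i}$ for all $t,i$, then all policies are safe and*
$$\mathcal R_T\le\tilde O\Big(\frac{d\sqrt{\eta T}}\tau+\epsilon T\Big)+\frac2{\epsilon\tau^2}\sum_tE_t^2.$$

*Proof.* For $X\in[0,1]$, $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this conditionally to $\|x_t\|_{V_t^{-1}}^2$ in regular rounds. Markov's inequality and Lemma 1 give $\sum_t\psi_t^2=\tilde O(d)$ with probability at least $1-\delta$. Assume this and (7).

A warm-up action is either $x_0$, or has estimated costs at most $\tau/2$ and $V_t^{-1}$-norm exactly $h$. In both cases it is safe. By Lemma 1, the number of warm-up rounds is at most
$$\min\{T,\tilde O(d/h^2)\}=\tilde O(d\sqrt{\eta T}/\tau).$$
In a regular round, $p_t$ has costs at most $\tau+w_t$, so $\pi_t$ is safe.

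Fix a regular round, and let $z^*$ be the mean of $\pi_t^*$. Take the largest $s\in[0,1]$ for which $z=x_0+s(z^*-x_0)$ lies in $P_t$. Put $e=\max_i|(\hat\mu_{t,i}-\mu_i)^\top z|$. If $s<1$, some estimated cost of $z$ equals $\tau$ while its true cost is at most $s\tau$. Thus $1-s\le e/\tau$, and
$$\mu_0^\top z^*\le\hat\mu_{t,0}^\top z+2e/\tau.$$

By (7) and the choice of $J$, $P_{t,J}=P_t$. Let $j$ be the first index with $z\in P_{t,j}$. Then $\hat\mu_{t,0}^\top z\le\hat v_t+\epsilon-2^{j-1}\epsilon$ and $e\le2^{j/2}E_t$. The AM–GM inequality gives
$$\mu_0^\top z^*\le\hat v_t+\epsilon+\frac{2E_t^2}{\epsilon\tau^2}.$$

The reward of $p_t$ is at least $\hat v_t-(J+2)\epsilon/2-w_t$. Mixing with $x_0$ loses at most $w_t/\tau$. Finally, $\sum_tw_t\le\sqrt2\,\beta\sum_t\psi_t=\tilde O(d\sqrt T)$. ∎

**Theorem 3** (Norm maximization implies learning). *Suppose that a $\kappa$-approximately longest point of $V_t^{-1/2}P_{t,j}$ can be computed for every slice. Then, with probability at least $1-2\delta$, Algorithm 1 is safe and has regret $\tilde O(\kappa d\sqrt T/\tau)$.*

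*Proof.* Never shrink the sets $\mathcal C_{t,i}$. Take $\eta=1$, and let $\rho_{t,j}$ be the point mass at the corresponding point of $P_{t,j}$. By (7), $E_t^2\le4\beta^2\kappa^2\psi_t^2$. Apply Proposition 1 with $\epsilon=\kappa d/(\tau\sqrt T)$. ∎

Taking $\kappa=1$ recovers the rate of [6]. Optimizing along the $2d$ signed coordinate directions gives $\kappa=\sqrt d$ and the rate of [1].

Corollary 1 and Theorem 3 are converses for classes closed under affine images, convex hulls of unions, and intersections with halfspaces. Sets described by linear programs with auxiliary variables form such a class.

### D. The optimal algorithm for fewer constraints

The set $\mathcal U_s$ may be correlated with the noise before round $s$, but it is fixed before all later noise. We use later observations to test the estimates on $\mathcal U_s$. Later decision sets may not cover the same directions, so we also track the part of each vector that remains unmeasured.

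**Exploration.** Let $\rho_{t,j}$ put half its mass uniformly on a spanner of $P_{t,j}$ from Lemma 2. For the other half, draw $\lceil20\log(T/\delta)\rceil$ standard Gaussian vectors $g$, shared by all slices. Maximize each $\pm g^\top V_t^{-1/2}z$ over $P_{t,j}$, and take the maximizer of largest $V_t^{-1}$-norm.

**Lemma 6.** *With probability at least $1-\delta$, in every regular round,*
$$uu^\top\preceq32d^2S_t\ \text{ for all }u\in\mathcal U_t,\qquad\omega(V_t^{-1/2}\mathcal U_t)\le30\sqrt d\,\psi_t.\tag{8}$$

*Proof.* If $b_1,b_2,\dots$ is the spanner of $P_{t,j}$, then $zz^\top\preceq4d\sum_lb_lb_l^\top$ on that slice. Each $b_l$ has probability at least $2^{-j-3}/d$. This proves the first claim.

Let $F(g)=\sup_{u\in\mathcal U_t}g^\top V_t^{-1/2}u$. Its variance is at most $(\pi/2)(\mathbb EF)^2$. The Paley–Zygmund inequality gives $F(g)\ge\mathbb EF/2$ with probability at least $0.09$. Also, $\|g\|>5\sqrt d$ with probability at most $0.04$.

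Hence, except with probability $\delta/T$, some sample has $F(g)\ge\mathbb EF/2$ and $\|g\|\le5\sqrt d$. If the round is regular, every sample satisfies $F(g)\le\sqrt8\,\psi_t\|g\|$. This proves the second claim. ∎

**Residuals.** For $s\le t$, define
$$R_{s,s}=I,\qquad R_{s,t+1}=(I-\eta S_tV_t^{-1})R_{s,t}.$$
The vector $R_{s,t}u$ will be the part of $u$ that rounds $s,\dots,t-1$ leave unmeasured.

**Lemma 7.** *For any $u$, with $u_l=R_{s,l}u$,*
$$\|u_t\|^2_{V_t^{-1}}+\eta\sum_{l=s}^{t-1}\|V_l^{-1}u_l\|_{S_l}^2\le\|u\|_{V_s^{-1}}^2.\tag{9}$$
*Moreover,*
$$\sum_{s\le t}R_{s,t}S_sR_{s,t}^\top\preceq\frac2\eta V_t.\tag{10}$$

*Proof.* Let $A_t=\eta V_t^{-1/2}S_tV_t^{-1/2}$. Then $0\preceq A_t\preceq9\eta h^2I\preceq I$, and $V_t^{-1/2}u_{t+1}=(I-A_t)V_t^{-1/2}u_t$. Use $(I-A_t)^2\preceq I-A_t$ and $V_{t+1}\succeq V_t$, and telescope to obtain (9).

Let $B_t=\eta\sum_{s<t}R_{s,t}S_sR_{s,t}^\top$, so that $B_1=0$. If $B_t\preceq V_t$, then
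$$V_t^{-1/2}B_{t+1}V_t^{-1/2}\preceq(I-A_t)(I+A_t)(I-A_t)\preceq I.$$
By induction, $B_t\preceq V_t$ for all $t$. Adding $\eta S_t\preceq V_t$ gives (10). ∎

**Tests.** For regular $s$ and $t>s$, define
$$q_{s,t,i}=\eta\sum_{\substack{s\le l<t\\ l\text{ regular}}}y_{l,i}\,R_{s,l}^\top V_l^{-1}x_l,$$
$$\Phi_{s,t,i}(\vartheta)=\max_{u\in\mathcal U_s}u^\top\big((I-R_{s,t})^\top\vartheta-q_{s,t,i}\big).$$
Evaluating $\Phi_{s,t,i}$ takes $2(J+1)$ queries. Set $b_s=C\psi_s\sqrt{\eta d\log(4mT^2/\delta)}$, with $C$ large.

**Lemma 8.** *With probability at least $1-3\delta$, (8) holds and $\Phi_{s,t,i}(\mu_i)\le b_s$ for all $s,t,i$.*

*Proof.* Fix $s,t,i$, drop the index $i$, and condition on the history through the choice of $\pi_s$. Let $\mathbb E_l$ denote expectation given the history through the choice of $\pi_l$. Sums below run over regular $l\in[s,t)$.

Since $I-R_{s,t}=\eta\sum_lS_lV_l^{-1}R_{s,l}$, we have
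$$M:=q_{s,t}-(I-R_{s,t})^\top\mu=\eta\sum_lR_{s,l}^\top V_l^{-1}(y_lx_l-S_l\mu).$$
Put $Y=V_s^{1/2}M/\sqrt\eta$. For a unit vector $v$, let $u=V_s^{1/2}v$ and $c_l=\sqrt\eta\,u_l^\top V_l^{-1}x_l$. Then
$$v^\top Y=\sum_l\big(c_ly_l-\mathbb E_l[c_ly_l]\big).$$
By (9), $\sum_l\mathbb E_lc_l^2\le1$ and $|c_l|\le3\sqrt\eta\,h\le1/(4\beta)$.

Let $|\lambda|\le2\beta$. Integrate the noise first, and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$\mathbb E_le^{\lambda c_ly_l}\le\mathbb E_l\,e^{\lambda c_l\mu^\top x_l+\lambda^2c_l^2}\le\exp\big(\lambda\mathbb E_l[c_ly_l]+4\lambda^2\mathbb E_lc_l^2\big).$$
Thus $\mathbb Ee^{\lambda v^\top Y}\le e^{4\lambda^2}$, and $\mathbb P(v^\top Y\ge x)\le e^{-x^2/16}$ for $0\le x\le16\beta$. A $1/2$-net of the sphere yields
$$\mathbb P(\|Y\|>16\beta)\le5^de^{-4\beta^2}\le\frac{\delta}{(m+1)T^2}.$$

The truncated vector $Y\mathbf 1\{\|Y\|\le16\beta\}$ satisfies the hypothesis of Lemma 3. Apply that lemma to $V_s^{-1/2}\mathcal U_s$ at level $\delta/((m+1)T^2)$. Since $\Phi_{s,t}(\mu)=\sqrt\eta\,\sup_{v\in V_s^{-1/2}\mathcal U_s}v^\top Y$, a union bound and Lemma 6 finish the proof. ∎

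**Algorithm 2** (Estimator update). At time $t\ge2$, for each $i$:

1. Set $\mathcal C_{t,i}=\mathcal C_{t-1,i}$.
2. Solve the convex quadratic program (6).
3. If $\Phi_{s,l,i}(\hat\mu_{t,i})>2b_s$ for some regular $s$ and $s<l\le t$, take a maximizing $u$. Add the constraint $u^\top((I-R_{s,l})^\top\vartheta-q_{s,l,i})\le b_s$ to $\mathcal C_{t,i}$, and return to step 2.

On the event of Lemma 8, no added constraint removes $\mu_i$. By (8) and (9), the normal of each added constraint has $V_t^{-1}$-norm at most $2\|u\|_{V_s^{-1}}\le b_s$. Each addition therefore moves the minimizer by at least $1$ in $V_t$-norm, and raises the minimum of (6) by at least $1$.

On the event of Lemma 1, the loss at $\mu_i$ exceeds the unconstrained minimum by at most $\beta^2$. So each update adds at most $\beta^2$ constraints. If this limit is exceeded or the set becomes empty, the learner freezes its estimates and plays $x_0$ from then on. The number of convex programs is thus always polynomial. For the analysis, we run one more update at time $T+1$.

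The last ingredient is that the estimates move little at every time scale.

**Lemma 9.** *Fix $i$ and a deterministic partition of $[1,T+1)$ into intervals $[a,b)$ with integer endpoints. Outside an event of probability $\delta'$, if all updates finish and $\mu_i\in\mathcal C_{T+1,i}$, then*
$$\sum_{[a,b)}\|\hat\mu_{a,i}-\hat\mu_{b,i}\|_{V_a}^2\le2+8\log\det V_{T+1}+8\log(1/\delta').$$

*Proof.* Drop the index $i$. Let $f_l(\vartheta)=(y_l-\vartheta^\top x_l)^2-(y_l-\mu^\top x_l)^2$. The noise condition gives $\mathbb E_le^{-f_l(\vartheta)/4}\le1$. For $I=[a,b)$, let $f_I=\sum_{l\in I}f_l$ and
$$Z_I=-\min_\vartheta\big\{f_I(\vartheta)+\tfrac12\|\vartheta-\hat\mu_a\|_{V_a}^2\big\}.$$

The integral of $e^{-f_I/4}$ against $\mathcal N(\hat\mu_a,4V_a^{-1})$ has conditional mean at most $1$ given the rounds before $a$. It equals
$$e^{Z_I/4}\sqrt{\frac{\det V_a}{\det(2V_b-V_a)}}\ \ge\ e^{Z_I/4}\,\frac{\det V_a}{\det V_b}.$$
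Multiply over the intervals and apply Markov's inequality. With probability at least $1-\delta'$,
$$\sum_IZ_I\le4\log\det V_{T+1}+4\log(1/\delta').$$

Let $F_t(\vartheta)=\|\vartheta\|^2+\sum_{l<t}f_l(\vartheta)$. The point $\hat\mu_a$ minimizes $F_a$ over a convex set that contains $\hat\mu_b$. Hence
$$F_b(\hat\mu_b)-F_a(\hat\mu_a)\ge\|\hat\mu_b-\hat\mu_a\|_{V_a}^2+f_I(\hat\mu_b)\ge\tfrac12\|\hat\mu_b-\hat\mu_a\|_{V_a}^2-Z_I.$$
Sum over the intervals, using $F_1(\hat\mu_1)=0$ and $F_{T+1}(\hat\mu_{T+1})\le F_{T+1}(\mu)\le1$. ∎

*Proof of Theorem 1(i).* Run Algorithm 1 with the exploration rule above and with Algorithm 2 as its update. We use a dyadic decomposition in the style of Rademacher and Menshov.

For each $i$ and each dyadic interval $[a,b)$, call $\Delta=\hat\mu_{a,i}-\hat\mu_{b,i}$ an *increment with anchor $a$*. Include also $\hat\mu_{T+1,i}-\mu_i$, with anchor $T+1$. Apply Lemma 9 to every $i$ and every dyadic scale, and use (7). With probability $1-O(\delta)$, all preceding events hold and
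$$\sum_\Delta\|\Delta\|_{V_{a(\Delta)}}^2=\tilde O(md),\tag{11}$$
where the sum is over the increments of all $m+1$ parameters and $a(\Delta)$ is the anchor.

Fix a regular round $s$, an index $i$, and $u\in\mathcal U_s$. Splitting $[s,T+1)$ into dyadic intervals writes $\hat\mu_{s,i}-\mu_i$ as a sum of $O(\log T)$ increments with anchors $a\ge s$.

If $a>s$, both endpoints of such an increment satisfy $\Phi_{s,a,i}\le2b_s$. Since $\mathcal U_s$ is symmetric, $|\Delta^\top(I-R_{s,a})u|\le4b_s$. This also holds when $a=s$, because $R_{s,s}=I$. By (8),
$$(\Delta^\top u)^2\le32b_s^2+64d^2\,\Delta^\top R_{s,a}S_sR_{s,a}^\top\Delta.$$
The first term does not depend on $i$. Bounding the maximum over $i$ of the remaining terms by their sum gives
$$E_s^2\le\tilde O(1)\Big(b_s^2+d^2\sum_{\Delta:\,a(\Delta)\ge s}\Delta^\top R_{s,a(\Delta)}S_sR_{s,a(\Delta)}^\top\Delta\Big).$$

Sum over $s$. By (10), (11) and $\sum_s\psi_s^2=\tilde O(d)$,
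$$\sum_sE_s^2=\tilde O\big(\eta d^2+md^3/\eta\big).$$
Choose $\eta=\sqrt{md}$ and $\epsilon=d\sqrt{\eta/T}/\tau$. Proposition 1 gives safety and
$$\mathcal R_T=\tilde O(d\sqrt{\eta T}/\tau)=\tilde O(d^{5/4}m^{1/4}\sqrt T/\tau).$$
Rescaling $\delta$ completes the proof. ∎

**Example.** For $m=1$, $m\approx\sqrt d$ and $m=d-1$, the optimal exponent of $d$ for convex methods is $5/4$, $11/8$ and $3/2$, respectively. With unrestricted computation, the exponent $1$ is achievable in all three cases.

**Scope.** The lower bounds use decision sets that depend on past observations, and they say nothing about fixed sets. The exponent $3/2$ is proved in the query model. Under $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, Corollary 2 reaches only $5/4$. By Corollary 1, any stronger inapproximability result for norm maximization would transfer directly to safe learning.
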